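\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ones}{\mathbbm{1}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\exSymbol}{\hfill$\diamondsuit$}

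\title[Invariant theory for ML estimation in exponential families]{Invariant theory\\ for maximum likelihood estimation\\ in exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the correspondence between stability and maximum likelihood estimation from log-linear models to exponential families generated by a real algebraic group. The likelihood is bounded exactly for semistable data, and a vector of minimal norm then gives an extended estimate. Polystability implies that the maximum likelihood estimate exists. The converse holds almost surely in all models of a group if and only if the group has type~R. It also holds for reductive groups under a concavity assumption.
\end{abstract}

\maketitle

\section{Introduction}

Whether a maximum likelihood estimate (MLE) exists can be a question about orbits. Am\'endola, Kohn, Reichenbach and Seigal proved that the MLE in a log-linear model exists if and only if the all-ones vector is polystable under a torus action, and that a vector of minimal norm in its orbit closure gives the extended MLE \cite[Theorems 4.3 and 4.7]{toric}. In \cite{gauss} they related stability to estimation in Gaussian group models. The two constructions differ: the data determine the linearization in the first and the vector in the second. The paper \cite{toric} ends by asking for a single concept that connects invariant theory to estimation in exponential families.

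Later work has developed the Gaussian side. It includes sample size thresholds for matrix and tensor normal models \cite{DM,DMW}, directed graphical models with symmetries \cite{MRS}, and a version for symmetric Laplace distributions \cite{YS}. For full exponential families, existence of the MLE and of a generalized MLE is understood through convex analysis \cite{BN,CM}. The structure of exponential transformation families is described in \cite{BBJJ,TY}. We know of no stability theory that covers these families.

In this paper we answer the question for \emph{exponential group models}. In such a model an algebraic group, not necessarily reductive, both moves the sample space and reweights a base distribution. Reweighting alone gives the full exponential families, and moving alone gives transformation families. The sample space is arbitrary. We attach a vector and a linearization to the data and prove three results.

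First, the likelihood is bounded if and only if the vector is semistable, and it is proper modulo the stabilizer if and only if the vector is polystable (Theorem~\ref{thm:main}). Second, we determine the groups for which the equivalence of \cite{toric} between polystability and MLE existence holds almost surely in every model. They are the groups of type~R, which include all tori and nilpotent groups (Theorem~\ref{thm:typeR}). Third, semistable data always have an extended MLE, which comes from a vector of minimal norm (Theorem~\ref{thm:moment}). Both theorems of \cite{toric} are special cases. The main difficulty is that the log-likelihood is in general neither concave nor semialgebraic.

Sections~\ref{sec:mle} and~\ref{sec:inv} contain the statistics and the invariant theory that we need. The main results follow in Section~\ref{sec:main}. Section~\ref{sec:sharp} shows by examples that their hypotheses cannot be dropped, and Section~\ref{sec:comparison} compares them with the log-linear and Gaussian cases. The theorems of Section~\ref{sec:inv} are proved in two appendices.

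\section{Maximum likelihood estimation}\label{sec:mle}

Let $P$ be a probability measure on a space $X$, and let $T\colon X\to V=\RR^d$ be a statistic with law $\nu$. The \emph{convex support} is the closed convex hull of the support of $\nu$. Put
\[ \kappa(\theta)=\log\int e^{\ip{\theta}{T}}\,dP\in(-\infty,\infty]. \]
The \emph{full exponential family} consists of the distributions $e^{\ip{\theta}{T}-\kappa(\theta)}P$ with $\kappa(\theta)<\infty$. A sample $x_1,\dots,x_n$ enters the likelihood only through
\[ t=\frac1n\sum_{i=1}^nT(x_i), \]
and the log-likelihood per observation is $\ip{\theta}{t}-\kappa(\theta)$. An MLE in a subfamily is a maximizer of this function over the subfamily.

We must exclude a null set of samples. Here and below, $|\cdot|$ is a Euclidean norm and $C$ is a constant that may change from line to line.

\begin{definition}
A point $t\in V$ is \emph{admissible} if there is a $C$ such that $\ip{\theta}{t}-\kappa(\theta)\le C\log(2+|\theta|)$ for all $\theta$.
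\end{definition}

\begin{lemma}\label{lem:adm}
The admissible points form a convex subset of the convex support, of full $\nu$-measure. Hence $t$ is admissible almost surely, for every $n\ge1$.
\end{lemma}

\begin{proof}
The defining inequality is affine in $t$, which gives convexity. Outside the convex support its left side grows linearly along a separating direction. In a unit cube, the dyadic subcubes of side $2^{-k}$ and mass below $2^{-k(d+1)}$ have total mass at most $2^{-k}$. By Borel--Cantelli, for $\nu$-almost every $t$ there is a $k_0$ such that the dyadic cube of side $2^{-k}$ containing $t$ has mass at least $2^{-k(d+1)}$ for all $k\ge k_0$. Given $\theta$, take the least $k\ge k_0$ with $2^k\ge|\theta|$. Integrating over this cube gives $\kappa(\theta)\ge\ip{\theta}{t}-\sqrt d-k(d+1)\log2$.
\end{proof}

In particular, every sample of atoms is admissible. So is every sample in the Gaussian family, since the log-determinant of the concentration matrix is at most $C\log(2+|\theta|)$.

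\section{Invariant theory}\label{sec:inv}

\subsection{Groups}
Throughout, $G$ is the identity component of the group of real points of a linear algebraic group over $\RR$. This includes the connected complex linear algebraic groups. A map on $G$ is \emph{regular} if it is polynomial in the entries of $g$ and $g^{-1}$. Let $\chi_1,\dots,\chi_r$ be a basis of the lattice of regular characters $G\to\RR_{>0}$, and put
\[ \lambda\colon G\to\RR^r,\qquad \lambda(g)=(\log\chi_1(g),\dots,\log\chi_r(g)). \]
The Levi decomposition \cite{Mostow56} reads $G=(D\times M)\ltimes\Rcal$. Here $\Rcal$ is the unipotent radical, $M$ is reductive with compact center, and $\lambda$ maps $D$ isomorphically onto $\RR^r$. We denote the inverse by $\tau\colon\RR^r\to D$. Every regular representation is a sum of weight spaces, on which $\tau(y)$ acts by $e^{\ip{m}{y}}$ with $m\in\QQ^r$.

The group has \emph{type R} if all eigenvalues in its adjoint representation have modulus one. Equivalently, $M$ is compact and $D$ is central.

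\subsection{Stability}
Fix a regular representation $U$ of $G$ and a measurable map $\alpha\colon X\to\RR^r$, whose values we call \emph{weights}. We assume that
\[ \Phi(y)=\log\int e^{\ip{\alpha}{y}}\,dP \]
is finite near $0$. The function $\Phi$ is convex and lower semicontinuous, and $\Phi(0)=0$. Where it is finite we put $Q_y=e^{\ip{\alpha}{y}-\Phi(y)}P$. The group acts on pairs of a real measurable function and a vector by
\begin{equation}\label{eq:action}
g\cdot(q,u)=\big(e^{\ip{\alpha}{\lambda(g)}/2}\,q,\ gu\big).
\end{equation}
We regard $\Ecal=L^2(P)\times U$ as a vector bundle over $U$. For $v\in U$ let $w=(\ones,v)$, where $\ones$ is the constant function. The \emph{orbit} $G\cdot w$ consists of those $g\cdot w$ that lie in $\Ecal$. The stabilizer is
\[ G_w=\{g:\lambda(g)\in N,\ gv=v\},\qquad N=\{y:\ip{\alpha}{y}=0\text{ a.s.}\}. \]

\begin{definition}
The vector $w$ is
\begin{itemize}
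\item[(a)] \emph{unstable} if $\overline{G\cdot w}$ meets the zero section $\{0\}\times U$;
\item[(b)] \emph{semistable} if it is not unstable;
\item[(c)] \emph{polystable} if $G\cdot w$ is closed in $\Ecal$;
\item[(d)] \emph{stable} if it is polystable and $G_w$ is compact.
\end{itemize}
\end{definition}

For $U=0$ and finite $X$ these are the notions used in \cite{toric}, with compact stabilizers in place of finite ones. For constant $\alpha$ we obtain King's linearization by a character \cite{King}.

Next fix a linear form $\phi$ on $U$, and give the fibers of $\Ecal$ the norm
\[ \|(q,u)\|^2=e^{\phi(u)}\int q^2\,dP. \]
The function to be minimized is
\begin{equation}\label{eq:F}
F(g)=\log\|g\cdot w\|^2=\phi(gv)+\Phi(\lambda(g))\in(-\infty,\infty].
\end{equation}
It is \emph{proper modulo $G_w$} if each set $\{F\le C\}$ has compact image in $G/G_w$. We call $v$ \emph{coercive} if $\phi(u)\ge\varepsilon|u|-C$ on $Gv$, for some $\varepsilon>0$ and $C$.

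One-parameter subgroups do not suffice to test stability for non-reductive groups. We replace them by the cone
\[ \Sigma=\{z\in\RR^r:\text{there are $g_1,g_2,\ldots\in G$ with $\lambda(g_k)=kz$ and $g_kv$ bounded}\}. \]
Put $G_1=\lambda^{-1}(N)$ and consider two conditions:
\begin{itemize}
\item[(P1)] every $z\in\Sigma$ with $\ip{\alpha}{z}\le0$ a.s.\ lies in $N$;
\item[(P2)] the orbit $G_1v$ is closed in $U$.
\end{itemize}

\begin{theorem}[Hilbert--Mumford type criterion]\label{thm:HM}
The cone $\Sigma$ is a finite union of rational polyhedral cones. If $v$ is coercive, then
\[\begin{matrix}
(a)& w\text{ semistable}&\Leftrightarrow&\inf_\Sigma\Phi>-\infty&\Leftrightarrow&\inf_GF>-\infty,\\
(b)& w\text{ polystable}&\Leftrightarrow&\text{\rm(P1) and (P2)}&\Leftrightarrow&F\text{ proper modulo }G_w.
\end{matrix}\]
\end{theorem}

The proof is in Appendix~\ref{app:HM}. If $\alpha$ takes finitely many values $\alpha_j$, each with positive probability, then $\Phi(z)=\max_j\ip{\alpha_j}{z}+O(1)$. The criterion for semistability is then polyhedral: $\max_j\ip{\alpha_j}{z}\ge0$ for all $z\in\Sigma$.

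\subsection{The moment map}
A \emph{minimal vector} is a point of least norm in $\overline{G\cdot w}$. For $q\ne0$, the \emph{moment map} $\mu(q,u)$ is the derivative of $g\mapsto\log\|g\cdot(q,u)\|^2$ at the identity:
\[ \mu(q,u)(\xi)=\phi(\xi u)+\frac{\int\ip{\alpha}{d\lambda(\xi)}\,q^2\,dP}{\int q^2\,dP},\qquad\xi\in\operatorname{Lie}G. \]
If $\Phi$ is finite everywhere, then $\mu$ is defined on $\overline{G\cdot w}$ away from the zero section; see~\eqref{eq:limit}. Bounded sets in $\Ecal$ need not be relatively compact, so the existence of minimal vectors requires proof.

\begin{theorem}\label{thm:min}
Let $v$ be coercive and $w$ semistable. If $F(g_k)\to\inf F$, then a subsequence of $g_k\cdot w$ converges in $\Ecal$ to a minimal vector. If $\Phi$ is finite everywhere, then $\mu$ vanishes at every minimal vector.
\end{theorem}

Now let $G$ be reductive, realized as a matrix group closed under transposition. Then $G=K\exp\pp$, where $K$ consists of the orthogonal matrices in $G$ and $\pp$ of the symmetric matrices in its Lie algebra. We call $v$ \emph{convex} if $\phi$ is $K$-invariant and $s\mapsto\phi(e^{s\xi}u)$ is convex for all $u\in Gv$ and $\xi\in\pp$.

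\begin{theorem}[Kempf--Ness type theorem]\label{thm:KN}
Let $G$ be reductive, and let $v$ be coercive and convex.
\begin{itemize}
\item[(a)] The vector $w$ is polystable if and only if $F$ attains its infimum. The minimizers then form one double coset $KgG_w$, which equals $Kg$ if and only if $w$ is stable.
\item[(b)] Let $\Phi$ be finite everywhere. If $\mu(w_1)=0$ for some $w_1\in\overline{G\cdot w}$, then $w$ is semistable and the set of minimal vectors is $K\cdot w_1$.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:min} and~\ref{thm:KN} are proved in Appendix~\ref{app:KN}.

\section{Main Results}\label{sec:main}

We first define the models and construct the action. We relate stability to the MLE in Section~\ref{sec:stab} and obtain the estimate from a minimal vector in Section~\ref{sec:mom}.

\subsection{Exponential group models}
Let $G$ act on $X$ by measurable maps. We assume:
\begin{itemize}
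\item[(E1)] $T(gx)=gT(x)$, for a regular action of $G$ on $V$ by affine maps;
\item[(E2)] $\nu$ is not concentrated on an affine hyperplane, and $\kappa$ is finite near $0$;
\item[(E3)] $P(gB)=\int_Be^{J(g,T)}\,dP$ for all $g$ and all measurable $B$, where $J\colon G\times V\to\RR$ is continuous, and affine in its second argument.
\end{itemize}
Conditions (E1) and (E3) describe an exponential transformation family \cite{BBJJ} whose action on the canonical statistic is algebraic. The first part of (E2) is arranged by passing to an affine hull. The second says that $P$ is an interior point of the full family.

\begin{definition}
Let $a\colon V\to\RR^r$ be a $G$-invariant affine map, and put $Z(y)=\int e^{\ip{a(T)}{y}}dP$. The \emph{exponential group model} consists of the distributions
\[ P_g=\frac{\exp\big(J(g,T)+\ip{a(T)}{\lambda(g)}\big)}{Z(\lambda(g))}\,P,\qquad g\in G,\quad Z(\lambda(g))<\infty. \]
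The model is \emph{concave} if $G$ is reductive, $K$ preserves $P$, and $s\mapsto J(e^{s\xi},t)$ is concave for all $\xi\in\pp$ and all $t$ in the support of $\nu$.
\end{definition}

If $x$ has law $P_g$, then $gx$ has law proportional to $e^{\ip{a(T)}{\lambda(g)}}P$. The log-likelihood per observation is
\[ \ell(g)=J(g,t)+\ip{a(t)}{\lambda(g)}-\log Z(\lambda(g)), \]
with value $-\infty$ where $Z$ is infinite.

\begin{example}\label{ex:basic}
Let $G=\RR_{>0}^d$ act trivially and let $a$ be the identity. This gives any full exponential family whose parameter space has an interior point. Neither regularity nor steepness is needed, and the model is concave.

The choice $a=0$ gives transformation families. Examples are Gaussian group models with or without a mean, and orbits of Wishart, von Mises--Fisher or hyperboloid distributions. Another is the orbit of a density proportional to $e^{-f}$ under an algebraic group of affine maps, where $f$ is any polynomial with positive definite leading form.\exSymbol
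\end{example}

The representation and the linearization both come from a splitting of $J$. By (E2) and (E3),
\begin{equation}\label{eq:cocycle}
J(gh,t)=J(g,ht)+J(h,t)\qquad\text{for all }g,h\in G,\ t\in V.
\end{equation}

\begin{lemma}\label{lem:split}
There is a unique decomposition $J(g,t)=\ip{c(t)}{\lambda(g)}-E(g,t)$ in which $c\colon V\to\RR^r$ is affine and $G$-invariant and $E$ is regular in $g$.
\end{lemma}

\begin{proof}
A regular function of $\tau(y)$ is a linear combination of exponentials in $y$, so it is never a non-zero linear function of $y$. This gives uniqueness.

Let $W$ be the space of affine functions on $V$, with $(gf)(t)=f(g^{-1}t)$. By~\eqref{eq:cocycle}, the map $j(g)=J(g^{-1},\cdot)$ is a cocycle: $j(gh)=j(g)+gj(h)$. So $g\mapsto(j(g),g)$ is a continuous, hence smooth, homomorphism to $W\rtimes G$. Its restriction to $\Rcal$ is a homomorphism of unipotent groups. Their exponential and logarithm maps are polynomial, so $j$ is regular on $\Rcal$.

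Put $L=D\times M$, and write $W=W^L\oplus W'$ as a representation of $L$. The cohomology of a reductive Lie algebra in a finite-dimensional semisimple module without invariants vanishes \cite[Theorem 10]{HS}. Since $L$ is connected, the $W'$-component of $j|_L$ has the form $l\mapsto lf-f$. The $W^L$-component is a homomorphism, and so vanishes on $M$. Thus
\[ j(l)=lf-f+c_0(\lambda(l)),\qquad l\in L, \]
for a linear map $c_0\colon\RR^r\to W^L$. Fix $h\in\Rcal$. Expanding $j(hl)=j(l\cdot l^{-1}hl)$ gives $(h-1)j(l)=l\,j(l^{-1}hl)-j(h)$, which is regular in $l$. So $(h-1)c_0(\lambda(l))$ is regular in $l$, and it vanishes by the first paragraph. Hence $c_0$ takes values in $W^G$. Now $j-c_0\circ\lambda$ is a cocycle that is regular on $L$ and on $\Rcal$, and therefore on $G$. Define $c$ by $\ip{c(t)}{y}=-c_0(y)(t)$.
\end{proof}

The function $E$ also satisfies~\eqref{eq:cocycle}. Hence the rule
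\[ g(1,t',e)=(1,\ gt',\ e+E(g,t')) \]
extends linearly to a regular representation on $U=\RR\times V\times\RR$. Let $\phi$ be the last coordinate. To the data $t$ we attach
\begin{equation}\label{eq:data}
v=v(t)=(1,t,0),\qquad b=a(t)+c(t),\qquad\alpha=a(T)-b,\qquad w=(\ones,v).
\end{equation}
We call $b$ the \emph{linearization}. We have $\phi(gv)=E(g,t)$ and $\Phi(y)=\log Z(y)-\ip{b}{y}$, which is finite near $0$ by (E2). Therefore
\begin{equation}\label{eq:key}
\ell(g)=-F(g)=-\log\|g\cdot w\|^2.
\end{equation}

\subsection{Stability and the MLE}\label{sec:stab}
We have made no positivity assumption on $E$. The next result shows that the positivity we need follows because probability densities integrate to one.

\begin{proposition}\label{prop:coercive}
If $t$ is admissible, then $v(t)$ is coercive.
\end{proposition}

\begin{proof}
Choose $\varepsilon>0$ such that $\kappa$ is bounded on $\{|\theta|\le\varepsilon\}$, and write $|g|=2+\|g\|+\|g^{-1}\|$. For $|\theta|\le\varepsilon$, define $\eta$ and $\beta$ by the identity of affine functions
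\[ \ip{\theta}{gt'}+J(g,t')=\ip{\eta}{t'}+\beta,\qquad t'\in V. \]
By Lemma~\ref{lem:split}, $|\eta|\le|g|^C$. By (E3), $\int e^{\ip{\theta}{gT}+J(g,T)}dP=e^{\kappa(\theta)}$, that is, $\beta=\kappa(\theta)-\kappa(\eta)$. Admissibility gives
\[ \ip{\theta}{gt}+J(g,t)=\ip{\eta}{t}-\kappa(\eta)+\kappa(\theta)\le C\log|g|. \]
We maximize over $\theta$ and use $|\lambda(g)|\le C\log|g|$ to obtain
\[ f(g):=\varepsilon|gt|-E(g,t)\le C\log|g|. \]
The function $f$ is semialgebraic. So is the non-decreasing function $\rho\mapsto\max\{f(g):|g|\le\rho\}$. If the latter were unbounded, it would grow at least like a positive power of $\rho$, by Puiseux expansion. Hence $f$ is bounded above, so $E(g,t)\ge\varepsilon|gt|-C$. This also gives $E(g,t)\ge|E(g,t)|-2C$. Since $gv=(1,gt,E(g,t))$, adding the two inequalities proves the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Consider an exponential group model and admissible data $t$, with $w$ as in~\eqref{eq:data}. Then
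\[\begin{matrix}
(a)&w\text{ unstable}&\Leftrightarrow&\ell\text{ unbounded above}&&\\
(b)&w\text{ semistable}&\Leftrightarrow&\ell\text{ bounded above}&&\\
(c)&w\text{ polystable}&\Leftrightarrow&-\ell\text{ proper modulo }G_w&\Rightarrow&\text{an MLE exists}\\
(d)&w\text{ stable}&\Leftrightarrow&\text{all sets }\{\ell\ge C\}\text{ compact.}&&
\end{matrix}\]
If the model is concave, then an MLE exists if and only if $w$ is polystable, and the maximizers of $\ell$ form exactly one coset $Kg$ if and only if $w$ is stable.
\end{theorem}

\begin{proof}
The equivalences in (a)--(c) follow from~\eqref{eq:key}, Proposition~\ref{prop:coercive} and Theorem~\ref{thm:HM}. A lower semicontinuous function on $G/G_w$ with compact sublevel sets attains its infimum, which completes (c). Part (d) follows from (c), since $G_w$ is a closed subset of $\{\ell\ge0\}$.

In a concave model $J(k,\cdot)=0$ and $\lambda(k)=0$ for $k\in K$, so $\phi$ is $K$-invariant. The convex support is $G$-invariant by (E3), and contains $t$ by Lemma~\ref{lem:adm}. Hence $\phi(e^{s\xi}gv)=E(g,t)+E(e^{s\xi},gt)$ is convex in $s$. Thus $v$ is convex, and Theorem~\ref{thm:KN}(a) applies.
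\end{proof}

For log-linear models the last implication in (c) is an equivalence. This turns out to hold almost surely in every model of a torus, concave or not. We can say exactly which groups share the property.

\begin{theorem}\label{thm:typeR}
The following are equivalent for the group $G$.
\begin{itemize}
\item[(i)] In every exponential group model of $G$, for every $n\ge1$ and almost every sample of size $n$, an MLE exists if and only if $w$ is polystable.
\item[(ii)] $G$ has type R.
\end{itemize}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). We have $G=D\times H$, where $H=M\ltimes\Rcal$ and $M$ is compact. Orbits of real unipotent groups in regular representations are closed \cite{Rosenlicht,Birkes}, so all $H$-orbits in $U$ are closed. Write $v=\sum_{m\in\Gamma}v_m$ with non-zero weight vectors $v_m$ for $D$. The weight spaces are $H$-invariant, and each $Hv_m$ is bounded away from $0$. Hence
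\[ \Sigma=\Sigma(t)=\{z:\ip{m}{z}\le0\text{ for }m\in\Gamma\}=\{z:\tau(kz)v\text{ is bounded for }k\ge1\}. \]
We claim that almost every sample has the following property:
\begin{equation}\label{eq:star}
\text{if }z\in\Sigma(t),\text{ then }\ip{c(t)}{z}\le0,\text{ with equality only if }\tau(z)v(t)=v(t).
\end{equation}

First let $n=1$. Fix $z\in\QQ^r$ and put $\gamma=\tau(z)$. If $\gamma t\ne t$, some affine eigenfunction of $\gamma$ with positive eigenvalue different from $1$ is non-zero at $t$. So $t$ has a neighborhood $B$ whose translates $\gamma^kB$ are pairwise disjoint, and
\[ \int_B\sum_{k\ge1}e^{J(\gamma^k,\cdot)}\,d\nu=\sum_{k\ge1}\nu(\gamma^kB)\le1. \]
Thus $J(\gamma^k,t)\to-\infty$ for almost every $t$ not fixed by $\gamma$. If also $z\in\Sigma(t)$, then $E(\gamma^k,t)$ is bounded, so $J(\gamma^k,t)=k\ip{c(t)}{z}+O(1)$ and $\ip{c(t)}{z}<0$. On the fixed set of $\gamma$ we have $J(\gamma,t)=0$ almost everywhere by (E3), and $E(\gamma^k,t)=kE(\gamma,t)$. There $z\in\Sigma(t)$ forces $E(\gamma,t)=0$, so $\gamma$ fixes $v(t)$ and $\ip{c(t)}{z}=0$. Hence almost every $t$ satisfies~\eqref{eq:star} for all rational $z$. The cone $\Sigma(t)$ is generated by rational vectors, so~\eqref{eq:star} follows for all $z$.

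For general $n$, the vector $v(t)$ is the average of the $v(t_i)$, where $t_i=T(x_i)$. Almost surely each $v(t_i)$ is coercive and each $t_i$ satisfies~\eqref{eq:star}. If $z\in\Sigma(t)$, then $\sum_i\phi(\tau(kz)v(t_i))$ is bounded, so $z\in\Sigma(t_i)$ for all $i$ by coercivity. Since $c$ is affine, $t$ satisfies~\eqref{eq:star}.

Now let $t$ be admissible and satisfy~\eqref{eq:star}, and suppose that $g$ maximizes $\ell$. Let $z\in\Sigma$ with $\ip{\alpha}{z}\le0$ a.s. Since $t$ lies in the convex support, $\ip{a(t)-b}{z}\le0$, that is, $\ip{c(t)}{z}\ge0$. By~\eqref{eq:star}, $\tau(z)$ fixes $v$. If $z\notin N$, then $F(g\tau(z))<F(g)$, a contradiction. This proves (P1). It also shows that $N\cap\Sigma$ lies in the subspace $N_0=\{z\in N:\tau(z)v=v\}$.

For (P2), suppose that $\tau(y_k)h_kv$ converges, with $y_k\in N$ and $h_k\in H$. We may take $y_k\perp N_0$. For $m\in\Gamma$ the numbers $\ip{m}{y_k}$ are bounded above. If $y_k$ were unbounded, a limit direction would be a non-zero vector of $N\cap\Sigma$ orthogonal to $N_0$. So a subsequence of $y_k$ converges. Then $h_kv$ converges in the closed set $Hv$, which proves (P2). By Theorem~\ref{thm:HM}, $w$ is polystable. The converse is Theorem~\ref{thm:main}(c).

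(i)$\Rightarrow$(ii). Suppose that $G$ does not have type R. We construct a linear action on a Euclidean space whose $p$th tensor power is regular for some $p\ge1$, together with an orbit $X\not\ni0$. The orbit will be stable under positive scalars and carry an invariant measure for which the volumes of balls are finite and grow polynomially.

If $M$ is not compact, take a non-zero nilpotent orbit in the semisimple part of its Lie algebra, with $p=1$. It is a cone by the Jacobson--Morozov theorem. It carries an invariant measure that is finite on bounded sets \cite{Rao}. This measure is unique up to scale, hence homogeneous under dilation.

If $M$ is compact, then $D$ acts non-trivially on $\Rcal$, hence on the vector space $\Rcal/[\Rcal,\Rcal]$. Let $W$ be a weight space of the latter with non-zero weight. Projection to $W$ gives an action of $G$ on $W$ by affine maps $x\mapsto\rho(g)x+\beta(g)$. It includes all translations, and $\det\rho$ maps onto $\RR_{>0}$. Put $p=\dim W+1$ and act on $W\times\RR$ by
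\[ g(x,s)=(\det\rho(g))^{-1/p}\,\big(\rho(g)x+s\beta(g),\ s\big). \]
This preserves Lebesgue measure and is transitive on $X=\{s>0\}$.

In both cases let $P$ have density proportional to $e^{-f}$ with respect to the invariant measure, where $f(x)=(|x|^{2p}-1)^2$. Let $T(x)=(x^{\otimes2p},x^{\otimes4p})$, with values in its affine hull, and let $a=0$. Then (E1)--(E3) hold with $J(g,T(x))=f(x)-f(gx)$. This is regular in $g$, so $c=0$ and $\alpha=0$. For a single observation $x\in X$, any $g$ with $|gx|=1$ gives an MLE. If instead $g_kx\to0$, then $g_k\cdot w$ converges to a point outside the orbit. So an MLE always exists for $n=1$, while $w$ is never polystable.
\end{proof}

\subsection{Minimal vectors give the MLE}\label{sec:mom}
Along a maximizing sequence the distributions $P_g$ can degenerate, as happens for Gaussians. We therefore pass to standardized coordinates. Under $P_g$ the variable $gx$ has law $Q_{\lambda(g)}$, and the sample $gx_1,\dots,gx_n$ has statistic $gt$.

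\begin{definition}
An \emph{extended MLE} is a limit $(Q,t')$ of pairs $(Q_{\lambda(g_k)},g_kt)$, where $\ell(g_k)\to\sup\ell<\infty$ and the distributions converge in total variation.
\end{definition}

If $G$ acts trivially on $X$, then $t'=t$ and $Q$ is the limit of the $P_{g_k}$, as usual.

\begin{theorem}\label{thm:moment}
Consider an exponential group model and admissible data $t$. An extended MLE exists if and only if $w$ is semistable. In that case the extended MLEs are exactly the pairs
\begin{equation}\label{eq:mle}
\left(\frac{q^2}{\int q^2\,dP}\,P,\ t'\right),\qquad\big(q,(1,t',e)\big)\text{ a minimal vector in }\overline{G\cdot w}.
\end{equation}
If a minimal vector has the form $g\cdot w$, then $P_g$ is an MLE.

Suppose in addition that the model is concave and $Z$ is finite everywhere. Then the minimal vectors are exactly the zeros of the moment map in $\overline{G\cdot w}$, and the extended MLE is unique up to the action of $K$ on $t'$.
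\end{theorem}

\begin{proof}
An extended MLE requires $\sup\ell<\infty$, hence semistability by Theorem~\ref{thm:main}. Let $w$ be semistable. The map sending a vector to the pair in~\eqref{eq:mle} is continuous away from the zero section, and it sends $g\cdot w$ to $(Q_{\lambda(g)},gt)$. By~\eqref{eq:key}, a minimal vector is a limit along a maximizing sequence, so it gives an extended MLE. Conversely, by Theorem~\ref{thm:min}, every maximizing sequence has a subsequence along which $g_k\cdot w$ converges to a minimal vector. So extended MLEs exist, and all have the form~\eqref{eq:mle}. The claim about $P_g$ is~\eqref{eq:key}. The last paragraph follows from Theorems~\ref{thm:min} and~\ref{thm:KN}(b), since $v$ is convex and $K$ acts trivially on $L^2(P)$.
\end{proof}

\begin{example}
In this model both the vector and the linearization depend on the data. We observe a centered Gaussian vector $x\in\RR^m$ with concentration matrix $\Psi=g\T g$, and an independent label $j\in\{0,1\}$ with odds $\det\Psi$. Here $G=\GL_m^+(\RR)$, $\lambda=\log\det$, $T=(xx\T,j)$, $a=2j$ and $c=1$. The model is concave. Let $S\ne0$ be the sample covariance matrix and $\pi$ the proportion of labels equal to $1$. Then $b=1+2\pi$, the weights are $-1-2\pi$ and $1-2\pi$, and $G_1=\SL_m(\RR)$.

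If $S$ is invertible, then $\Sigma=\RR_{\le0}$ and $w$ is stable. So the MLE exists and is unique, even when all labels agree. If $S$ is singular, then $\Sigma=\RR$ and (P2) fails, so there is no MLE. In that case $w$ is semistable if and only if $\pi\le\frac12$. The extended MLE then has $t'=(0,\pi)$, and $Q$ gives the label $1$ probability $\pi+\frac12$.\exSymbol
\end{example}

\section{The role of the hypotheses}\label{sec:sharp}

Theorem~\ref{thm:main} needs both an algebraic action and an interior base point. Without either one it fails with positive probability.

\begin{example}
Let $P$ be the standard Gaussian on $\RR^5$. Consider the non-algebraic group of block diagonal matrices
\[ g=\operatorname{diag}\left(e^{\sigma}\begin{bmatrix}1&s\\0&1\end{bmatrix},\ e^{-\sigma},\ e^{(s-\sigma)/2}h\right),\qquad\sigma,s\in\RR,\quad h\in\SL_2(\RR). \]
For one observation $x$, the log-likelihood is $s-\frac12|gx|^2$ up to a constant. Its supremum over $\sigma$ and $h$ is $s-|x_3|\sqrt{(x_1+sx_2)^2+x_2^2}$, which is unbounded when $|x_2x_3|<1$. Yet if $x_2x_3\ne0$, then $\det g=e^s$ is bounded whenever $gx$ is. So the data are almost surely semistable for the linearization by the determinant, and (a) fails.\exSymbol
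\end{example}

\begin{example}
Let $\RR^2$ act on itself by translation, and put $f(x,y)=x^2+(1+y^2)^2(xy-1)^2$. The integral of $e^{-f}$ over $x$ is at most $\sqrt{\pi/(1+y^2(1+y^2)^2)}$, so $e^{-f}$ is proportional to a probability density. Let $T$ list the monomials of degrees $1$ to $8$. All assumptions hold except that $\kappa$ is not finite near $0$. A single observation is stable. It has no MLE, since the infimum $0$ of $f$ is not attained.\exSymbol
\end{example}

One might hope to reverse the last implication in (c) with another algebraic notion of stability. However, MLE existence cannot in general be expressed by the vanishing and non-vanishing of polynomials in the sample.

\begin{example}
Let $\SL_2(\RR)$ act on $\RR^2$, with base density proportional to $e^{-\psi(|x|^2)}$ for $\psi(s)=s^3-2.1s^2+s$. For a sample $(x,\rho x)$ with $x\ne0$ we minimize $\psi(s)+\psi(\rho^2s)$ over $s>0$. The infimum is attained if and only if this cubic has a positive root, that is,
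\[ 4.41\,(1+\rho^4)^2\ge4(1+\rho^2)(1+\rho^6). \]
This holds near $\rho=1$ and fails near $\rho=2$. So the set of samples with an MLE is not Zariski constructible.\exSymbol
\end{example}

\section{Comparison with log-linear and Gaussian models}\label{sec:comparison}

\subsection{Log-linear models}
Let $A\in\ZZ^{d\times m}$ have columns $a_j$ and the all-ones vector in its row span, and let $u$ be a vector of counts with sum $n$. Take $P$ uniform on $[m]$, let $T(j)$ be the $j$th vertex of the simplex, and put $a(T(j))=na_j$. Let $G=(\CC^\times)^d$ act trivially on $X$, with $\lambda(g)=(\log|g_i|^2)_i$. Then $b=Au$, and the first component of $g\cdot w$ has entries $|g^{na_j-b}|$. Up to phases, this is the orbit studied in \cite{toric}. The model is concave and $\Sigma=\RR^d$. Theorems~\ref{thm:main} and~\ref{thm:moment} specialize to \cite[Theorems 4.3 and 4.7]{toric}, including uniqueness.

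For the full families of Example~\ref{ex:basic} we recover known results. Condition (P1) is Barndorff-Nielsen's criterion that $t$ be interior to the convex support \cite{BN}, and the extended MLE is the generalized MLE of Csisz\'ar and Mat\'u\v{s} \cite{CM}.

\subsection{Gaussian group models}
Let $P$ be standard Gaussian, $T(x)=xx\T$ and $a=0$. Then $\ip{c}{\lambda(g)}=\log\det g$ and $E(g,t)=\frac12\tr(gtg\T-t)$. So $w$ is unstable if and only if $\det g$ can tend to infinity while $gtg\T$ stays bounded. If $G$ contains the positive scalars, this says that the sample lies in the null cone of the subgroup of determinant one. Theorem~\ref{thm:main} is thus the counterpart of \cite[Theorems 3.6 and 3.10]{gauss}, with the sample covariance matrix in place of the sample. Groups closed under transposition give concave models.

It is noted in \cite[Section 6]{toric} that the Gaussian setting lacks an analogue of the extended MLE. Theorem~\ref{thm:moment} provides a common notion. For log-linear models $t'$ is constant and the information lies in $Q$. For Gaussian group models $Q=P$, and the information lies in $t'$, the limit of the whitened sample covariance matrices.

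\begin{thebibliography}{AKRS21b}

\bibitem[AKRS21a]{gauss} C.~Am\'endola, K.~Kohn, P.~Reichenbach, and A.~Seigal. Invariant theory and scaling algorithms for maximum likelihood estimation. \emph{SIAM J. Appl. Algebra Geom.}, 5(2):304--337, 2021.

\bibitem[AKRS21b]{toric} C.~Am\'endola, K.~Kohn, P.~Reichenbach, and A.~Seigal. Toric invariant theory for maximum likelihood estimation in log-linear models. \emph{Algebraic Statistics}, 12, 2021. arXiv:2012.07793.

\bibitem[Ale13]{Ale} D.~Alessandrini. Logarithmic limit sets of real semi-algebraic sets. \emph{Adv. Geom.}, 13:155--190, 2013.

\bibitem[Bar78]{BN} O.~Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem[BBJJ82]{BBJJ} O.~Barndorff-Nielsen, P.~Bl{\ae}sild, J.~L. Jensen, and B.~J{\o}rgensen. Exponential transformation models. \emph{Proc. Roy. Soc. London A}, 379:41--65, 1982.

\bibitem[Ber71]{Bergman} G.~M. Bergman. The logarithmic limit-set of an algebraic variety. \emph{Trans. Amer. Math. Soc.}, 157:459--469, 1971.

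\bibitem[Bir71]{Birkes} D.~Birkes. Orbits of linear algebraic groups. \emph{Ann. of Math.}, 93:459--475, 1971.

\bibitem[BL17]{BL} C.~B\"ohm and R.~A. Lafuente. Real geometric invariant theory. arXiv:1701.00643, 2017.

\bibitem[CM08]{CM} I.~Csisz\'ar and F.~Mat\'u\v{s}. Generalized maximum likelihood estimates for exponential families. \emph{Probab. Theory Related Fields}, 141:213--246, 2008.

\bibitem[DM20]{DM} H.~Derksen and V.~Makam. Maximum likelihood estimation for matrix normal models via quiver representations. arXiv:2007.10206, 2020.

\bibitem[DMW20]{DMW} H.~Derksen, V.~Makam, and M.~Walter. Maximum likelihood estimation for tensor normal models via castling transforms. arXiv:2011.03849, 2020.

\bibitem[EG18]{EG} D.~J. Eck and C.~J. Geyer. Computationally efficient likelihood inference in exponential families when the maximum likelihood estimator does not exist. arXiv:1803.11240, 2018.

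\bibitem[HS53]{HS} G.~Hochschild and J.-P. Serre. Cohomology of Lie algebras. \emph{Ann. of Math.}, 57:591--603, 1953.

\bibitem[KN79]{KN} G.~Kempf and L.~Ness. The length of vectors in representation spaces. In \emph{Algebraic Geometry}, Lecture Notes in Math. 732, pages 233--243. Springer, 1979.

\bibitem[Kin94]{King} A.~D. King. Moduli of representations of finite dimensional algebras. \emph{Quart. J. Math.}, 45:515--530, 1994.

\bibitem[MRS23]{MRS} V.~Makam, P.~Reichenbach, and A.~Seigal. Symmetries in directed Gaussian graphical models. \emph{Electron. J. Stat.}, 17, 2023.

\bibitem[Mos55]{Mostow55} G.~D. Mostow. Some new decomposition theorems for semi-simple groups. \emph{Mem. Amer. Math. Soc.}, 14:31--54, 1955.

\bibitem[Mos56]{Mostow56} G.~D. Mostow. Fully reducible subgroups of algebraic groups. \emph{Amer. J. Math.}, 78:200--221, 1956.

\bibitem[Ran72]{Rao} R.~Ranga Rao. Orbital integrals in reductive groups. \emph{Ann. of Math.}, 96:505--510, 1972.

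\bibitem[RS90]{RS} R.~W. Richardson and P.~J. Slodowy. Minimum vectors for real reductive algebraic groups. \emph{J. London Math. Soc.}, 42:409--429, 1990.

\bibitem[Ros61]{Rosenlicht} M.~Rosenlicht. On quotient varieties and the affine embedding of certain homogeneous spaces. \emph{Trans. Amer. Math. Soc.}, 101:211--223, 1961.

\bibitem[TY21]{TY} K.~Tojo and T.~Yoshino. Harmonic exponential families on homogeneous spaces. \emph{Inf. Geom.}, 4, 2021.

\bibitem[YS25]{YS} P.~Yadav and T.~Srivastava. Maximum likelihood estimation in the multivariate and matrix variate symmetric Laplace distributions through group actions. arXiv:2510.24863, 2025.

\end{thebibliography}

\appendix

\section{The Hilbert--Mumford type criterion}\label{app:HM}

We first show that $gv$ grows exponentially as $\lambda(g)$ moves away from $\Sigma$. The comparison of two dominant monomials in the proof comes from the theory of logarithmic limit sets \cite{Bergman}; see \cite{Ale} for semialgebraic sets.

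\begin{lemma}\label{lem:trop}
The cone $\Sigma$ is a finite union of rational polyhedral cones. The function $h(y)=\log\inf\{1+|gv|:\lambda(g)=y\}$ is bounded on $\Sigma$, and
\begin{equation}\label{eq:dist}
\dist(\lambda(g),\Sigma)\le C\log(2+|gv|)\qquad\text{for all }g\in G.
\end{equation}
\end{lemma}

\begin{proof}
We have $h\ge0$, and $h$ is Lipschitz because $|\tau(y)u|\le e^{C|y|}|u|$. Moreover $e^h$ is a semialgebraic function of $(e^{y_1},\dots,e^{y_r})$, so a non-zero polynomial vanishes on its graph:
\[ \sum_ic_i\exp\big(\ip{m_i}{y}+k_ih(y)\big)=0, \]
with $c_i\ne0$ and distinct $(m_i,k_i)\in\ZZ^{r+1}$. At each $y$, the two terms of largest modulus agree up to a bounded factor. So there is a $C_0$ such that for each $y$ some $i\ne j$ satisfy
\[ |\ip{m_i-m_j}{y}+(k_i-k_j)h(y)|\le C_0. \]
Let $\mathcal L$ be the set of linear forms $(m_j-m_i)/(k_i-k_j)$ with $k_i\ne k_j$. Let $\mathcal H$ consist of the non-zero differences of elements of $\mathcal L$ and the non-zero forms $m_i-m_j$ with $k_i=k_j$. The kernels of the forms in $\mathcal H$ cut $\RR^r$ into closed rational chambers.

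In a chamber $\sigma$, choose $y_0$ at which all forms in $\mathcal H$ have modulus greater than $2C_0$. The same then holds on $y_0+\sigma$. So the closed sets $\{|h-l|\le C_0\}$, for $l\in\mathcal L$, partition $y_0+\sigma$. By connectedness one of them, say that of $l_\sigma$, contains $y_0+\sigma$. Since $h$ is Lipschitz, $h-l_\sigma$ is bounded on $\sigma$.

It follows that $l_\sigma\ge0$ on $\sigma$, that $\Sigma\cap\sigma=\sigma\cap\ker l_\sigma$, and that $h$ is bounded on this face. Write $y\in\sigma$ as a non-negative combination of fixed generators, and delete those on which $l_\sigma$ is positive. This gives $\dist(y,\Sigma)\le Cl_\sigma(y)\le C(1+h(y))$, and~\eqref{eq:dist} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HM}]
(a) The norm is continuous on $\Ecal$, so $\inf F>-\infty$ implies semistability. Suppose next that $\Phi(z_k)\to-\infty$ with $z_k\in\Sigma$. By Lemma~\ref{lem:trop} there are $g_k$ with $\lambda(g_k)=z_k$ and $g_kv$ bounded. A subsequence of $g_k\cdot w$ converges to a point of the zero section, so $w$ is unstable.

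Finally suppose that $\inf_\Sigma\Phi>-\infty$. Choose $B,\delta>0$ with $\Phi\ge-B$ on $\Sigma$ and $\Phi\le B$ on $\{|y|\le\delta\}$. Let $y\notin\Sigma$, and write $y=z+e$ with $z\in\Sigma$ and $|e|=\dist(y,\Sigma)$. For $s=\delta/(\delta+|e|)$ we have $sz=sy+(1-s)(-\delta e/|e|)$. Convexity gives $-B\le s\Phi(y)+B$. Hence, for all $y$,
\[ \Phi(y)\ge-2B\big(1+\dist(y,\Sigma)/\delta\big). \]
With~\eqref{eq:dist} and coercivity we obtain
\begin{equation}\label{eq:lower}
F(g)\ge\varepsilon|gv|-C\log(2+|gv|).
\end{equation}
So $F$ is bounded below.

(b) Let $w$ be polystable, and let $z\in\Sigma$ with $\ip{\alpha}{z}\le0$ a.s. Take $g_k$ as in the definition of $\Sigma$. A subsequence of $g_k\cdot w$ converges to some $(q,u)$, where $q$ is the indicator of $\{\ip{\alpha}{z}=0\}$. This point lies in the orbit, so $q>0$ a.s.\ and $z\in N$. This is (P1). Condition (P2) holds because $\{\ones\}\times G_1v$ is the intersection of $G\cdot w$ with $\{\ones\}\times U$.

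Now assume (P1) and (P2). Let $\bar y$ denote the projection of $y$ to $N^\perp$, so that $\Phi(y)=\Phi(\bar y)$. We claim that if $\Phi(y_k)\le C$ and $\dist(y_k,\Sigma)\le C$, then $\bar y_k$ is bounded. Otherwise, along a subsequence, $|\bar y_k|\to\infty$ and $\bar y_k/|\bar y_k|$ converges. The projection of $\Sigma$ is a finite union of polyhedral cones, hence closed. So the limit is $\bar z$ for some $z\in\Sigma\setminus N$. For every $s>0$,
\[ \Phi(sz)\le\liminf_k\Phi(s\bar y_k/|\bar y_k|)\le\liminf_ksC/|\bar y_k|=0. \]
Thus $\ip{\alpha}{z}\le0$ a.s., contrary to (P1). This proves the claim. With lower semicontinuity it gives $\inf_\Sigma\Phi>-\infty$, so~\eqref{eq:lower} holds.

Let $F(g_k)\le C$ and $y_k=\lambda(g_k)$. By~\eqref{eq:lower}, $g_kv$ is bounded. By~\eqref{eq:F}, \eqref{eq:dist} and the claim, so is $\bar y_k$. The elements $g_k'=\tau(-\bar y_k)g_k$ lie in $G_1$, and $g_k'v$ is bounded. Since $G_1v$ is closed, the orbit map $G_1/G_w\to G_1v$ is a homeomorphism. So $g_k'G_w$ and $\bar y_k$ converge along a subsequence, and then so does $g_kG_w$. Sublevel sets of $F$ are closed and right $G_w$-invariant. Hence $F$ is proper modulo $G_w$.

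Lastly let $F$ be proper modulo $G_w$, and let $g_k\cdot w\to w_1$ in $\Ecal$. Then $F(g_k)$ is bounded above. Along a subsequence, and after multiplying on the right by elements of $G_w$, we have $g_k\to g$ with $F(g)<\infty$. So $g_k\cdot w\to g\cdot w$ almost surely, and $w_1=g\cdot w$. Thus $w$ is polystable.
\end{proof}

\section{Minimal vectors and Kempf--Ness}\label{app:KN}

We use pointwise limits of linear forms, as in the completion of exponential families in \cite{EG}. Call a sequence $y_k\in\RR^r$ \emph{settled} if $\ip{m}{y_k}$ converges in $[-\infty,\infty]$ for every $m\in\RR^r$. Every sequence has a settled subsequence. This is clear for bounded sequences. If $|y_k|\to\infty$ and $y_k/|y_k|\to z$, convergence holds for $m\notin z^\perp$, and we apply induction to the projections to $z^\perp$.

Let $y_k$ be settled, and let $S$ be the subspace of those $m$ for which the limit is finite. The projections of $y_k$ to $S$ converge to some $y_\infty$. The functions $q_k=e^{\ip{\alpha}{y_k}/2}$ have a pointwise limit $q$. If $\Phi(y_k)$ is bounded above, then $q\in L^2(P)$ by Fatou's lemma, and
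\begin{equation}\label{eq:limit}
\alpha\in S\quad\text{and}\quad q^2=e^{\ip{\alpha}{y_\infty}}\qquad\text{a.s.\ on }\{q>0\}.
\end{equation}
In particular, \eqref{eq:limit} describes the first component of every point of $\overline{G\cdot w}$.

\begin{lemma}\label{lem:closure}
Suppose that $g_kv\to u$, that $y_k=\lambda(g_k)$ is settled, and that $\Phi(y_k)$ is bounded above. Then $(q,u)\in\overline{G\cdot w}$. If $\Phi$ is finite everywhere, then $g\cdot(q,u)\in\overline{G\cdot w}$ for all $g\in G$.
\end{lemma}

\begin{proof}
For $\eta>0$ let $\Omega_\eta=\{\lambda(g):|gv-u|<\eta\}$. We claim that for every $s<1$ sufficiently close to $1$, we have $sy_k\in\Omega_{3\eta}$ for all large $k$.

By continuity of the action of $D$, there is a $\delta>0$ such that $\Omega_{2\eta}$ contains the $\delta$-neighborhood of $\Omega_\eta$, and $\Omega_{3\eta}$ contains that of $\Omega_{2\eta}$. Let $S'$ be the span of $S\cap\ZZ^r$, and write $y_k=e_k+z_k$ with $e_k\in S'$ and $z_k\perp S'$. Then $e_k$ converges to some $e$, and $\ip{m}{z_k}$ tends to $+\infty$ or to $-\infty$ for each $m\in\ZZ^r\setminus S'$.

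By Tarski--Seidenberg, membership of $y$ in $\Omega_{2\eta}$ is determined by the signs of finitely many non-zero polynomials $p$ in $e^{y_1},\dots,e^{y_r}$. Grouping exponents modulo $S'$ gives
\[ p(e'+sz_k)=\sum_ip_i(e')\,e^{s\ip{m_i}{z_k}}, \]
where the $m_i$ are distinct modulo $S'$ and the $p_i$ are non-zero analytic functions. Choose $e'\in\RR^r$ with $|e'-e|<\delta/2$ at which none of these finitely many functions vanishes. As $k\to\infty$ one term of each sum dominates, and it is the same term for every $s>0$. For large $k$ we have $y_k\in\Omega_\eta$, hence $e'+z_k\in\Omega_{2\eta}$. Therefore $e'+sz_k\in\Omega_{2\eta}$ for each fixed $s>0$ and all large $k$. If $(1-s)|e|<\delta/2$, then $sy_k$ is within $\delta$ of this point for large $k$. The claim follows.

So there are $g_k'$ with $g_k'\cdot w=(q_k^s,u_k)$ and $|u_k-u|<3\eta$. The functions $q_k^s$ are bounded in $L^{2/s}$ and converge pointwise, so they converge to $q^s$ in $L^2$. As $s\to1$ we have $q^s\to q$ in $L^2$, since $q^s\le1+q$. As $\eta$ is arbitrary, $(q,u)\in\overline{G\cdot w}$.

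If $\Phi$ is finite everywhere, apply the same argument to $gg_k'$. The multiplier $f=e^{\ip{\alpha}{\lambda(g)}/2}$ has all moments finite. So $fq_k^s$ is bounded in $L^\rho$ for some $\rho>2$ by H\"older's inequality, and $f(1+q)\in L^2$ by~\eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
By~\eqref{eq:lower}, $g_kv$ is bounded. Pass to a subsequence along which $g_kv\to u$ and $y_k=\lambda(g_k)$ is settled. Then $\Phi(y_k)$ converges, and Fatou's lemma gives $\log\|(q,u)\|^2\le\inf F$. By Lemma~\ref{lem:closure} the point $(q,u)$ lies in $\overline{G\cdot w}$, so equality holds. Thus $(q,u)$ is minimal and $\int q_k^2\,dP\to\int q^2\,dP$. Scheff\'e's lemma and the inequality $(q_k-q)^2\le|q_k^2-q^2|$ give $q_k\to q$ in $L^2$.

Every minimal vector is such a limit. If $\Phi$ is finite everywhere, Lemma~\ref{lem:closure} shows that $g\mapsto\log\|g\cdot(q,u)\|^2$ is minimized at the identity. This function is smooth by~\eqref{eq:limit}, so $\mu(q,u)=0$.
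\end{proof}

Part (a) of the next proof adapts the convexity argument of \cite{KN,RS}. We use two known facts.
\begin{itemize}
\item Mostow's decomposition \cite{Mostow55}: if a subspace $\pp_0\subseteq\pp$ satisfies $[\pp_0,[\pp_0,\pp_0]]\subseteq\pp_0$, then $G=K\exp(\pp_0^\perp)\exp(\pp_0)$, where the complement is taken in $\pp$ for the trace form.
\item Consider a representation of $G$ on a Euclidean space, not necessarily regular, in which $K$ acts orthogonally and $\pp$ symmetrically. Then each orbit closure contains exactly one closed orbit \cite[Theorem 1.1(iii)]{BL}. Every regular representation has such an inner product \cite{RS}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:KN}]
(a) If $w$ is polystable, then $F$ has a minimizer by Theorem~\ref{thm:HM}. Conversely let $g_0$ be a minimizer, and put $u=g_0v$ and $y_0=\lambda(g_0)$. The function $F$ is left $K$-invariant, and for $\xi\in\pp$
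\begin{equation}\label{eq:geodesic}
F(e^{s\xi}g_0)=\phi(e^{s\xi}u)+\Phi\big(y_0+s\,d\lambda(\xi)\big)
\end{equation}
is a sum of two convex functions of $s$. Let $\pp_0=\{\xi\in\pp:\xi u=0,\ d\lambda(\xi)\in N\}$. Then $\exp(\pp_0)g_0\subseteq g_0G_w$ and $[\pp_0,[\pp_0,\pp_0]]\subseteq\pp_0$.

Suppose that $F(e^\xi g_0)=F(g_0)$. Then~\eqref{eq:geodesic} is constant on $[0,1]$, so both summands are affine there. The first is a linear combination of real exponentials, so it is constant on $\RR$. By coercivity $e^{s\xi}u$ is bounded on $\RR$, so $\xi u=0$. The second summand is now constant on $[0,1]$. Its first two derivatives at $s=\frac12$ are the mean and variance of $\ip{\alpha}{d\lambda(\xi)}$ under a measure equivalent to $P$. Hence $d\lambda(\xi)\in N$ and $\xi\in\pp_0$. The set of minimizers is therefore $K\exp(\pp_0)g_0=Kg_0G_w$.

By lower semicontinuity there is a $\delta>0$ with $F(e^\xi g_0)\ge F(g_0)+\delta$ on the unit sphere of $\pp_0^\perp$. By convexity, $F(e^\xi g_0)\ge F(g_0)+\delta|\xi|$ for $\xi\in\pp_0^\perp$ with $|\xi|\ge1$. Mostow's decomposition gives $G=K\exp(\pp_0^\perp)g_0G_w$. So $F$ is proper modulo $G_w$, and $w$ is polystable. If $\pp_0=0$, then $Kg_0G_w=Kg_0$ and $G_w$ is compact. If $\pp_0\ne0$, both statements fail.

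(b) We reduce to a single weight. Write $w_1=(q,u)=\lim g_k\cdot w$ with $y_k=\lambda(g_k)$ settled. Put $Q=q^2P/\int q^2dP$ and $\beta=\int\alpha\,dQ$. By~\eqref{eq:limit}, $\beta\in S$, so $\ip{\beta}{y_k}\to\ip{\beta}{y_\infty}$. Consider the action~\eqref{eq:action} on $\RR\times U$ with constant weight $\beta$, and put
\[ w^\beta=(1,v),\qquad w_1^\beta=\big(e^{\ip{\beta}{y_\infty}/2},u\big)=\lim g_k\cdot w^\beta,\qquad F_\beta(g)=\phi(gv)+\ip{\beta}{\lambda(g)}. \]
Coercivity and convexity pass to all points of $\overline{Gv}$. So part (a) applies, after rescaling, to all points of $\overline{G\cdot w^\beta}$ off the zero section.

The moment map at $w_1^\beta$ equals $\mu(w_1)=0$. By convexity $w_1^\beta$ has least norm in its orbit, and by (a) that orbit is closed. It is the only closed orbit in $\overline{G\cdot w^\beta}$. So this closure does not meet the zero section, which is closed and invariant and would contain a second one. By Theorem~\ref{thm:min} the closure has minimal vectors. By (a) each of them has a closed orbit, so lies in $G\cdot w_1^\beta$, and then lies in $K\cdot w_1^\beta$. In particular $\inf F_\beta=\phi(u)+\ip{\beta}{y_\infty}$.

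By~\eqref{eq:limit}, the Kullback--Leibler divergence satisfies
\[ \KL(Q\|Q_y)=\ip{\beta}{y_\infty-y}-\log\int q^2dP+\Phi(y). \]
Substituting into~\eqref{eq:F} gives
\[ F(g)-\log\|w_1\|^2=\big(F_\beta(g)-\inf F_\beta\big)+\KL(Q\|Q_{\lambda(g)}). \]
Both terms on the right are non-negative. So $w$ is semistable and all points of $K\cdot w_1$ are minimal. Let $(q',u')=\lim g_k'\cdot w$ be any minimal vector. Both terms tend to zero along $g_k'$. The first gives $u'\in Ku$, by Theorem~\ref{thm:min} for $w^\beta$. The second shows that $q'$ is a positive multiple of $q$, by Pinsker's inequality. The norms agree and $\phi(u')=\phi(u)$, so $q'=q$. Hence $(q',u')\in K\cdot w_1$.
\end{proof}

\end{document}
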